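# An Unbiased Convex Loss for Deterministic Diffusion Sampling, and Why It Cannot Be Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

The excess risk of denoising score matching controls the total variation error of stochastic diffusion samplers, but not of deterministic ones. Conditional Stein objectives restore this control at the price of moving the minimiser. We show that least squares cannot resolve this conflict and that convex optimisation can. First, if a loss is quadratic in its parameters and recovers the true denoiser for every target on the hypercube, then its excess risk can be arbitrarily small while the error of the deterministic DDIM sampler is exponentially close to one in the dimension. This covers derivative penalties, auxiliary outputs and coupling across noise levels. Second, for targets in a ball of known radius, we construct a simulation-free convex loss whose unique minimiser is the true denoiser. It is defined on bounded fields whose symmetric Jacobian exceeds $-I$ and has Frobenius norm at most $K$. On a geometric noise schedule, an excess risk $\mathcal E$ contributes at most $C(\log K)^2\sqrt{\Gamma\mathcal E}$ to the total variation distance between DDIM and the smoothed target. For small steps, $\Gamma$ is logarithmic in the noise range and the number of components for mixtures of log-concave laws. In general it is at most the square root of the intrinsic dimension, up to logarithms. For a kernel estimator, this gives a guarantee for the generated distribution.

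## 1 Introduction

Diffusion models are trained by regression but judged by the distribution they generate. For stochastic samplers, Girsanov's theorem connects the two: the excess risk of denoising score matching (Vincent, 2011) bounds the sampling error due to learning (Song et al., 2021b; Chen et al., 2023). That objective is convex in the learned field and needs no simulation. It is also *unbiased*, meaning that the true denoiser minimises it.

For deterministic samplers such as DDIM (Song et al., 2021a), a small score error is compatible with a large total variation error (Li et al., 2024). General guarantees therefore make further assumptions on derivatives of the learned field. The bound of Li et al. (2024) multiplies the score error by $\sqrt d$ and a spectral-norm Jacobian error by $d$. Liang et al. (2025) adapt to intrinsic dimension and also assume that the gradient of the divergence is accurate. These conditions have been verified for particular kernel smoothers (Cai and Li, 2025; Liang et al., 2025), but a small training loss does not imply them. See also Cont (2026).

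Another approach changes the objective. Huang et al. (2025) bound the error of a continuous flow by its mean absolute Stein residual, and train with a conditional upper bound on that residual. Chazal et al. (2026) minimise the squared version in closed form with kernels. They note that this surrogate need not preserve minimisers. They leave open both a principled hybrid with score matching and an analysis of the generated distribution. Higher-order denoising (Meng et al., 2021; Lu et al., 2022) instead fits derivatives of the score to posterior moments. The likelihood bound of Lu et al. requires uniform accuracy up to third order and a Hessian bound on the model's log-density.

We ask whether a single convex, unbiased, simulation-free objective can control a deterministic sampler through its excess risk.

**Contributions.**

- We prove that no quadratic objective can do so (Theorem 3.2). This includes every weighted sum of score matching and conditional Stein risks.
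- For bounded targets, we construct a convex unbiased loss on a class of fields with bounded values and constrained symmetric Jacobian. Its excess risk is a weighted denoising error plus a matrix relative entropy between Jacobians (Theorem 4.2).
- On this class, we bound the total variation error of DDIM by the excess risk, with no explicit dependence on the ambient dimension (Theorem 5.1). A guarantee for a kernel estimator follows (Corollary 5.3).

Section 2 gives the setting, Section 3 the obstruction, Section 4 the loss and Section 5 the guarantees. Proofs are in the appendices.

**Notation.** We write $\gamma_d$ for the standard Gaussian, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. The $L^q$ norm $\|\cdot\|_q$ of a matrix-valued function uses the Frobenius norm. The symmetric Jacobian of a field $D$ is $J_D=(\nabla D+\nabla D^\top)/2$. The letter $C$ denotes universal constants.

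## 2 Background: denoisers, deterministic dynamics and Stein risks

**Denoisers.** Let $X\sim\pi_\star$ and $Y=X+\sigma\varepsilon$, with $\varepsilon\sim\gamma_d$ independent of $X$. This is the Ornstein–Uhlenbeck path rescaled by $e^t$, with $\sigma^2=e^{2t}-1$. Let $p_\sigma$ be the density of $Y$ and $m_\sigma(y)=\mathbb E[X\mid Y=y]$. Tweedie's formulas give

$$\nabla\log p_\sigma(y)=\frac{m_\sigma(y)-y}{\sigma^2},\qquad J^\star_\sigma(y):=\nabla m_\sigma(y)=\frac{\operatorname{Cov}(X\mid Y=y)}{\sigma^2}.\tag{1}$$

For a candidate denoiser $D$, put $u=(D(Y)-X)/\sigma$. Denoising score matching minimises $\mathcal L^{\rm SM}_\sigma(D)=\mathbb E|u|^2$.

**Deterministic dynamics.** Fix $0<a\le1/2$ and noise levels $\sigma_i=\sigma_0(1+a)^{-i}$ for $0\le i\le N$. Put $L=Na$, so that $L\le\frac54\log(\sigma_0/\sigma_N)$. Given fields $D_0,\dots,D_{N-1}$, the DDIM sampler is

$$\hat Y_0\sim\mathcal N(0,\sigma_0^2I),\qquad \hat Y_{i+1}=\frac{\hat Y_i+aD_i(\hat Y_i)}{1+a}.\tag{2}$$

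We write $\hat p$ for the law of $\hat Y_N$ and compare it with $p_{\sigma_N}$.

**Stein risks.** With the Stein operator $S_pv=\nabla\cdot v+\nabla\log p\cdot v$, define the residual

$$r_\sigma(D)=S_{p_\sigma}(D-m_\sigma).$$

It vanishes exactly when the velocity associated with $D$ solves the continuity equation of the path at level $\sigma$. Up to an affine change from velocities to denoisers and a common time-dependent factor, the marginal and conditional Stein risks of Chazal et al. (2026) are the two sides of

$$\mathbb E\big[r_\sigma(D)(Y)^2\big]\le\mathbb E\big[(\nabla\cdot D(Y)-\varepsilon\cdot u)^2\big].\tag{3}$$

The right side can be estimated from samples and is quadratic in $D$.

## 3 An obstruction for least-squares objectives

**Definition 3.1** (Least-squares scheme). A *least-squares scheme* consists of a real vector space $\Theta$, affine maps $\theta\mapsto D_i^\theta\in C^1(\mathbb R^d;\mathbb R^d)$ for $0\le i<N$, and, for each data point $x$, a polynomial $Q(\cdot,x)$ on $\Theta$ of degree at most two. The risk under a finitely supported target $\mu$ is $Q_\mu=\int Q(\cdot,x)\,\mu(\mathrm dx)$. The scheme is *unbiased on* a finite set $\mathcal X$ if, for every law $\mu$ on $\mathcal X$, some minimiser $\theta$ of $Q_\mu$ has $D_i^\theta$ equal to the denoiser of $\mu$ at level $\sigma_i$, for all $i$.

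Expectations over noise are included in $Q$. The space $\Theta$ may be infinite-dimensional and may contain auxiliary functions. The loss may be nonlocal, involve derivatives of any order, and couple the noise levels. No continuity is assumed.

**Theorem 3.2** (Least squares cannot control deterministic transport). *Fix a least-squares scheme and $\eta>0$.*

***(a)*** *Suppose the scheme is unbiased on $\{-1,1\}^d$ and $\sigma_N\le1/4$. Let $\pi_\star$ be uniform on this set. Then there is $\theta$ such that*

$$Q_{\pi_\star}(\theta)-\min Q_{\pi_\star}\le\eta,\qquad \mathrm{TV}(\hat p,p_{\sigma_N})\ge\max\Big\{\tfrac14,\ 1-\big(\tfrac{15}{16}\big)^{d/2}\Big\}.$$

*The fields $D_i^\theta$ are gradients of smooth convex functions, take values in $[-1,1]^d$, and are $150N\sigma_N^{-3}$-Lipschitz.*

***(b)*** *Fix $i$, and suppose that the fields $D_i^\theta$ and their first derivatives have polynomial growth. In place of unbiasedness, assume that for every law on $\{-e_1,e_1\}$ some minimiser has zero Stein residual at level $\sigma_i$. Then, for the uniform law on these two points, $\mathbb E|r_{\sigma_i}(D_i^\theta)(Y)|$ is unbounded over the parameters with excess risk at most $\eta$.*

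Part (a) holds however fine the grid is, and its Lipschitz bound does not depend on $\eta$. Part (b) shows that selecting a different solution of the Stein equation does not restore control of the residual.

The proof, in Appendix A, diagonalises two quadratic forms simultaneously. It shows that composing the true denoiser with a scalar function $F$ costs at most a constant times $\|F-\mathrm{id}\|_\infty^2$, whatever the derivative of $F$.

## 4 A convex unbiased objective

**Assumption 4.1.** We have $|X|\le R$ almost surely for some $R>0$, and $K\ge\max\{4,\,9R^2/\sigma_N^2\}$.

Let $\mathcal A$ be the convex set of $C^1$ fields satisfying, at every point,

$$|D|\le2R,\qquad I+J_D\succ0,\qquad\|J_D\|_F\le K.$$

By (1), $m_\sigma\in\mathcal A$ for all $\sigma\ge\sigma_N$. The antisymmetric part of $\nabla D$ is unrestricted. The class also contains the fields of Theorem 3.2(a), with $R=\sqrt d$ and $K$ polynomial in $d$, $N$ and $1/\sigma_N$.

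**The loss.** For $D\in\mathcal A$, with $u=(D(y)-x)/\sigma$ and $J=J_D(y)$, define

$$\ell_\sigma(D;x,y)=u^\top W(J)\,u+\operatorname{tr}J-\log\det(I+J),\qquad W(J)=3(\log K)I-\log(I+J).\tag{4}$$

Here $\log(I+J)$ is the matrix logarithm. Set $\mathcal L_\sigma(D)=\mathbb E\,\ell_\sigma(D;X,Y)$ and $\mathcal E_\sigma(D)=\mathcal L_\sigma(D)-\mathcal L_\sigma(m_\sigma)$.

The last two terms of (4) penalise the Jacobian. The dependence of the weight $W$ on that same Jacobian cancels the bias of this penalty. To state the result, recall the von Neumann relative entropy of positive definite matrices,

$$\operatorname{Ent}(A\|B)=\operatorname{tr}(A\log A-A\log B-A+B).$$

**Theorem 4.2** (Convexity and unbiasedness). *Under Assumption 4.1, let $\sigma\ge\sigma_N$.*

***(a)*** *For $|x|\le R$ and all $y$, the map $D\mapsto\ell_\sigma(D;x,y)$ is convex on $\mathcal A$.*

***(b)*** *For $D\in\mathcal A$, put $\zeta=(D-m_\sigma)/\sigma$, $A=I+J_\sigma^\star$ and $B=I+J_D$, all evaluated at $Y$. Then*

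$$\mathcal E_\sigma(D)=\mathbb E\big[\zeta^\top W(J_D)\zeta+\operatorname{Ent}(A\|B)\big]\ \ge\ \mathbb E|\zeta|^2+\mathbb E\|A^{1/2}-B^{1/2}\|_F^2.\tag{5}$$

*In particular, $m_\sigma$ is the unique minimiser of $\mathcal L_\sigma$ on $\mathcal A$.*

***(c)*** *We have $\mathcal L_\sigma^{\rm SM}(m_\sigma)\le\mathcal L_\sigma(m_\sigma)\le3(\log K)\mathcal L_\sigma^{\rm SM}(m_\sigma)$. If $D\in\mathcal A$ and $J_D\succeq-I/2$, then*

$$\mathcal E_\sigma(D)\le4(\log K)\,\mathbb E|\zeta|^2+2\,\mathbb E\|J_D-J_\sigma^\star\|_F^2.\tag{6}$$

The proof is in Appendix B. Part (c) shows that the loss has the scale of score matching, so its normalisation hides no dimension factor.

**Where the logarithm comes from.** Using the second identity in (1) for training goes back to Meng et al. (2021). Scores that jointly identify a mean and a covariance are classical (Dawid and Sebastiani, 1999). The additional requirement here is convexity in the pair, because both are linear in $D$.

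Consider a smooth scalar loss $f(J)u^2+g(J)$. It identifies the variance only if $g'(J)=-Jf'(J)$. Convexity forces $f\ge0$ and $g'$ to be nondecreasing. Hence

$$f(1)\ge\int_1^K\frac{g'(J)}J\,\mathrm dJ\ge g'(1)\log K.$$

Within this family, the logarithmic weight is necessary.

## 5 Theoretical guarantees for the generated distribution

Let $\mathcal I$ be the mutual information between $X$ and $X+\sigma_N\varepsilon$. Define

$$\mathcal E=a\sum_{i<N}\mathcal E_{\sigma_i}(D_i),\qquad \kappa_\sigma=1+\mathbb E\|J_\sigma^\star(Y)\|_{\rm op},\qquad \Gamma=1+a\sum_{i<N}\kappa_{\sigma_i}.$$

The weighting in $\mathcal E$ is the one that appears in Girsanov's bound. The quantities $\mathcal I$ and $\Gamma$ depend only on the target and the grid.

**Theorem 5.1** (The excess risk controls DDIM). *Under Assumption 4.1, for all $D_0,\dots,D_{N-1}\in\mathcal A$,*

$$\mathrm{TV}(\hat p,p_{\sigma_N})\le\frac{R}{2\sigma_0}+17a\,\mathcal I+C(\log K)^2\sqrt{\Gamma\,\mathcal E}.$$

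**Proposition 5.2** (Size of $\Gamma$). *Suppose $|X|\le R$ almost surely.*

***(a)*** *We have $\Gamma\le1+L+\sqrt{2L\mathcal I}+2a\mathcal I$.*

***(b)*** *If $\sigma_0\ge R$ and $\pi_\star$ is a mixture of $n_0$ log-concave laws, possibly degenerate, then $\Gamma\le2+2L+\log n_0+2a\mathcal I$.*

Both results are proved in Appendix C. The term $2a\mathcal I$ is below one whenever Theorem 5.1 is informative.

For mixtures of polynomially many log-concave laws, the learning term is thus $\sqrt{\mathcal E}$ up to logarithms. It has the form that Girsanov's theorem and Pinsker's inequality give for stochastic sampling.

If the support is covered by $n_1$ balls of radius $\sigma_N$, conditioning on the ball containing $X$ gives $\mathcal I\le\log n_1+1/2$. For intrinsic dimension $d_0$, meaning $\log n_1=\tilde O(d_0)$, the last two terms of Theorem 5.1 become

$$\tilde O\big(d_0/N+d_0^{1/4}\sqrt{\mathcal E}\big).$$

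The rate $d_0/N$ is due to Liang et al. (2025), and information-theoretic discretisation bounds appear in Aghapour and Bayraktar (2026). What is new is that the excess risk of one convex loss replaces the separate accuracy assumptions on the score and its derivatives.

**Estimation in an RKHS.** Let $k$ be a twice continuously differentiable kernel with reproducing kernel Hilbert space $\mathcal H$, and suppose $k(y,y)+\nabla_1\cdot\nabla_2k(y,y)\le M^2$ for all $y$. The set $\mathcal C=\{D\in\mathcal H^d\cap\mathcal A:J_D\succeq-I/2\}$ is closed and convex, and contains zero. Given iid pairs $(X^{(j)},\varepsilon^{(j)})_{j\le n}$ and $\lambda>0$, define

$$\hat D_i=\operatorname*{argmin}_{D\in\mathcal C}\ \frac1n\sum_{j=1}^n\ell_{\sigma_i}\big(D;X^{(j)},X^{(j)}+\sigma_i\varepsilon^{(j)}\big)+\lambda\|D\|_{\mathcal H^d}^2.\tag{7}$$

**Corollary 5.3** (From samples to the generated law). *Under Assumption 4.1, put $\rho=M(8\sqrt K\log K/\sigma_N+4K)$ and*

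$$\operatorname{App}(\lambda)=a\sum_{i<N}\inf_{D\in\mathcal C}\big\{\mathcal E_{\sigma_i}(D)+\lambda\|D\|_{\mathcal H^d}^2\big\}.$$

*Then the sampler (2) with the fields (7) satisfies*

$$\mathbb E\,\mathrm{TV}(\hat p,p_{\sigma_N})\le\frac R{2\sigma_0}+17a\mathcal I+C(\log K)^2\sqrt{\Gamma\Big(\operatorname{App}(\lambda)+\frac{L\rho^2}{\lambda n}\Big)}.$$

*For a Gaussian kernel, with the grid and $K$ fixed, the last term tends to zero as $\lambda\to0$ and $\lambda n\to\infty$.*

The proof is in Appendix D. Theorem 5.6 of Chazal et al. (2026) has a similar form but concerns a surrogate risk at one time. Corollary 5.3 concerns the output of the sampler.

**Limitations and outlook.** The loss uses the full symmetric Jacobian, and a direct evaluation of its logarithm costs $O(d^3)$. Problem (7) is convex, but it has infinitely many constraints and we give no closed-form solution. We make no claim about its minimax optimality or empirical performance. Theorem 3.2 concerns a single fixed objective, so it does not cover successive regressions whose targets depend on earlier fits, as in Lu et al. (2022). We do not know whether $\Gamma$ can be replaced by a logarithmic factor for all bounded targets.

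## A Proof of Theorem 3.2

### A.1 Auxiliary results

For $|\beta|<1$ and $t\in[-1,1]$, let $F_\beta(t)=(t+\beta)/(1+\beta t)$. The law on $\{-1,1\}$ with mean $\beta$ has denoiser

$$\tanh(y/\sigma^2+\operatorname{artanh}\beta)=F_\beta\big(\tanh(y/\sigma^2)\big).\tag{8}$$

Let $\mathcal G$ be the linear span of the functions $F_\beta-\mathrm{id}$.

**Lemma A.1.** *Let $Q_1,Q_{-1}$ be polynomials of degree at most two on $\Theta$, and put $Q_\beta=\frac{1+\beta}2Q_1+\frac{1-\beta}2Q_{-1}$. Suppose $\theta_\beta$ minimises $Q_\beta$ for each $\beta\in[-1,1]$. Let $\mathsf q$ be the quadratic part of $Q_0$. For finite sums with $|\beta_l|<1$, set*

$$g=\sum_lc_l(F_{\beta_l}-\mathrm{id}),\qquad h=\sum_lc_l(\theta_{\beta_l}-\theta_0).$$

*Then $\mathsf q(h)\le\frac14\|g\|_\infty^2\,\mathsf q(\theta_1-\theta_{-1})$.*

*Proof.* Translate so that $\theta_{\pm1}=\pm v$. Up to constants, $Q_{\pm1}(\theta)=\mathsf q_\pm(\theta\mp v)$ for nonnegative quadratic forms $\mathsf q_\pm$, and $\mathsf q=(\mathsf q_++\mathsf q_-)/2$.

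Restrict to the span of $v$, $\theta_0$ and the $\theta_{\beta_l}$. Take the quotient by the null space of $\mathsf q$, on which both $\mathsf q_\pm$ vanish. In the resulting Euclidean space with squared norm $\mathsf q$, we have $\mathsf q_\pm(\theta)=\langle\theta,(I\pm T)\theta\rangle$ for a self-adjoint $T$ with spectrum in $[-1,1]$.

For $\beta=0$ and $\beta=\beta_l$, the first-order condition is $(I+\beta T)\theta_\beta=(T+\beta I)v$. Thus $\theta_\beta=F_\beta(T)v$ and $h=g(T)v$. It follows that $\mathsf q(h)\le\|g\|_\infty^2\mathsf q(v)$. □

**Lemma A.2.** *The space $\mathcal G$ is dense in $\{g\in C^1[-1,1]:g(\pm1)=0\}$ for the $C^1$ norm.*

*Proof.* The series $F_\beta(t)-t=(1-t^2)\sum_{n\ge0}\beta^{n+1}(-t)^n$ converges in $C^1$. Differentiating in $\beta$ at zero shows that the closure of $\mathcal G$ contains each $(1-t^2)t^n$. These functions span the polynomials vanishing at $\pm1$, which are dense. □

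### A.2 Proof of part (a)

**Step 1: perturbations with small excess risk.** Let $\theta_\star$ be the minimiser for $\pi_\star$ given by unbiasedness, and let $\mathsf q$ be the quadratic part of $Q_{\pi_\star}$. Fix $g\in\mathcal G$.

For each coordinate $l$, apply Lemma A.1 to the risks of the uniform laws on the faces $\{x_l=\pm1\}$, using the minimisers given by unbiasedness and $\theta_0=\theta_\star$. This gives a direction $h_l$. By (8), adding $h_l$ changes $D_i^\theta(y)$ by $g(\tanh(y_l/\sigma_i^2))e_l$.

Put $\theta=\theta_\star+\sum_lh_l$ and $F=\mathrm{id}+g$. The triangle inequality for $\sqrt{\mathsf q}$ gives

$$D_i^\theta(y)=\big(F(\tanh(y_l/\sigma_i^2))\big)_{l\le d},\qquad Q_{\pi_\star}(\theta)-\min Q_{\pi_\star}=\mathsf q\Big(\sum_lh_l\Big)\le c_Q\|g\|_\infty^2,\tag{9}$$

where $c_Q<\infty$ does not depend on $g$.

**Step 2: a staircase.** Let $\bar w=1+1/\sigma_N$ and $\nu=1/(40N\bar w)$. Choose a smooth $\tau$ with $\tau(0)=0$, $\tau(t+1)=\tau(t)+1$ and $0\le\tau'\le2/\nu$, such that $\tau'=0$ outside $[0,\nu]+\mathbb Z$. For integers $j\ge1$, put $F^{(j)}(t)=\tau(jt)/j$. Then $F^{(j)}(\pm1)=\pm1$ and $\|F^{(j)}-\mathrm{id}\|_\infty\le1/j$.

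Run (2) with the fields in (9) for $F=F^{(j)}$. Each coordinate of $\hat Y_i/\sigma_i$ equals $w_i(z)$ with $z\sim\gamma_1$, where

$$w_0(z)=z,\qquad w_{i+1}=w_i+\frac a{\sigma_i}F^{(j)}\big(\tanh(w_i/\sigma_i)\big).$$

We have $w_i'\ge1$. Since $\sum_{i<N}a/\sigma_i\le1/\sigma_N$, we also have $|w_i|\le\bar w$ on $[-1,1]$. Define

$$E_i=\{w\in[-\bar w,\bar w]:j\tanh(w/\sigma_i)\in[0,\nu]+\mathbb Z\},\qquad G=[-1,1]\setminus\bigcup_{i<N}w_i^{-1}(E_i).$$

By a change of variables and periodic averaging, the length of $E_i$ tends to $2\bar w\nu$ as $j\to\infty$. Since $w_i'\ge1$ and $2N\bar w\nu=0.05$, the length of $[-1,1]\setminus G$ is at most $0.06$ for large $j$. Hence $\gamma_1(G)\ge0.658$.

On $G$ we have $w_N'=1$, so $w_N(G)$ has length at most $2$. A coordinate of $X/\sigma_N+\varepsilon$ has density at most $(1+e^{-8})/(2\sqrt{2\pi})<0.2$. It therefore lies in $w_N(G)$ with probability at most $0.4$. The total variation error of each coordinate is at least $0.258$.

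**Step 3: approximation.** Fix a large $j$ with $4c_Q/j^2\le\eta$. For small $s>0$, Lemma A.2 gives $F\in\mathrm{id}+\mathcal G$ within $s/2$ of $(1-s)F^{(j)}+s\,\mathrm{id}$ in $C^1$. For $s$ small enough,

$$F(\pm1)=\pm1,\qquad 0<F'\le3/\nu\le150N/\sigma_N,\qquad \|F-\mathrm{id}\|_\infty\le2/j.$$

By (9), the excess risk is at most $\eta$ and the fields have the stated properties.

As $s\to0$, the sampling map converges pointwise to that of Step 2. Total variation is weakly lower semicontinuous, so each coordinate has error at least $1/4$ for small $s$. Its Hellinger affinity with the target coordinate is then at most $\sqrt{15/16}$. Both laws are products, affinities multiply, and total variation is at least one minus the affinity. This proves (a). □

### A.3 Proof of part (b)

Write $\sigma=\sigma_i$. For a target on $\{\pm e_1\}$, the density $p_\sigma$ is the product of its first marginal $\bar p$ and a centred Gaussian, and $m_\sigma(y)=\bar m(y_1)e_1$. For a field $v$, let $\bar v(y_1)=\mathbb E\,v_1(y_1,\sigma\varepsilon_2,\dots,\sigma\varepsilon_d)$. Gaussian integration by parts gives

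$$\mathbb E[r_\sigma(D)(Y)\mid Y_1]=S_{\bar p}(\bar D-\bar m)(Y_1).$$

If the residual vanishes, then $\bar p(\bar D-\bar m)$ is constant. It tends to zero at infinity, so $\bar D=\bar m$. The affine map $\theta\mapsto\bar D_i^\theta$ therefore sends the assumed minimisers to the denoisers (8).

Now take the uniform target. For each $g\in\mathcal G$, Lemma A.1 gives $\theta$ with $\bar D_i^\theta-\bar m=g\circ\bar m$ and excess risk at most a constant times $\|g\|_\infty^2$. By Jensen's inequality,

$$\mathbb E|r_\sigma(D_i^\theta)|\ge\mathbb E|g'(\bar m)\bar m'|-\|g\|_\infty\,\mathbb E|(\log\bar p)'|.$$

Choose $g$ within $1/j$ of $j^{-1/2}\sin(j\pi t)$ in $C^1$. As $j\to\infty$, the excess risk tends to zero and the right side diverges. □

## B Proof of Theorem 4.2

**Part (a).** The pair $(u,B)$, with $B=I+J_D(y)$, is affine in $D$. It lies in the convex set where $|u|^2\le K$ and $0\prec B\preceq(K+1)I$. With $P=B+K^2I$,

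$$\ell_\sigma=\int_0^{K^2}u^\top(B+sI)^{-1}u\,\mathrm ds+u^\top\big(3(\log K)I-\log P\big)u+\operatorname{tr}(B-I-\log B).\tag{10}$$

The integrand equals $\sup_v\{2u\cdot v-v^\top(B+sI)v\}$, so it is jointly convex.

Differentiate the other two terms along a direction $(w,H)$, with $H$ symmetric. Writing $G_s=(P+sI)^{-1}$, we have

$$(\log P)'=\int_0^\infty G_sHG_s\,\mathrm ds,\qquad(\log P)''=-2\int_0^\infty G_sHG_sHG_s\,\mathrm ds\preceq0.$$

In particular, $\|(\log P)'\|_{\rm op}\le\|H\|_F/K^2$. For $K\ge4$ we have $K^3\ge e(K^2+K+1)$, so $3(\log K)I-\log P\succeq I$. Also,

$$(-\operatorname{tr}\log B)''=\operatorname{tr}(B^{-1}HB^{-1}H)\ge\|H\|_F^2/(K+1)^2.$$

The second derivative of the last two terms of (10) is therefore at least

$$2|w|^2-4K^{-3/2}|w|\,\|H\|_F+(K+1)^{-2}\|H\|_F^2.$$

This is nonnegative because $K^3\ge2(K+1)^2$.

**Part (b).** By (1), $\mathbb E[uu^\top\mid Y]=\zeta\zeta^\top+J_\sigma^\star$. Hence

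$$\mathbb E[\ell_\sigma\mid Y]=\zeta^\top W(J_D)\zeta+3(\log K)\operatorname{tr}J_\sigma^\star-\operatorname{tr}(A\log B)+\operatorname{tr}(B-I).\tag{11}$$

Subtracting the value at $D=m_\sigma$ gives the identity in (5).

For the inequality, we use a standard expansion of matrix divergences (Dhillon and Tropp, 2007). Let $\alpha_j$ and $\beta_l$ be the eigenvalues of $A$ and $B$. Let $c_{jl}$ be the squared inner products between the corresponding orthonormal eigenvectors. The matrix $(c_{jl})$ is doubly stochastic and, for any function $f$,

$$\operatorname{Ent}(A\|B)=\sum_{j,l}c_{jl}\Big(\alpha_j\log\frac{\alpha_j}{\beta_l}-\alpha_j+\beta_l\Big),\qquad\|f(A)-f(B)\|_F^2=\sum_{j,l}c_{jl}\big(f(\alpha_j)-f(\beta_l)\big)^2.\tag{12}$$

The inequality $\log t\le t-1$ implies

$$(\sqrt\alpha-\sqrt\beta)^2\le\alpha\log(\alpha/\beta)-\alpha+\beta\le(\alpha-\beta)^2/\beta.\tag{13}$$

The lower bound, together with $W\succeq I$, proves (5).

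**Part (c).** We have $\ell_\sigma\ge|u|^2$ pointwise. At $D=m_\sigma$, (11) equals $3(\log K)\operatorname{tr}J_\sigma^\star-\operatorname{Ent}(A\|I)$. Since $\mathbb E\operatorname{tr}J_\sigma^\star=\mathcal L_\sigma^{\rm SM}(m_\sigma)$, the first claim follows. If $B\succeq I/2$, then $W\preceq4(\log K)I$, and (6) follows from (12) and (13). □

## C Proof of Theorem 5.1 and Proposition 5.2

At a fixed level $\sigma$, we write $J=J_D$, $J^\star=J^\star_\sigma$ and $r=r_\sigma(D)$. We keep $\zeta,A,B$ from Theorem 4.2 and put

$$h=\|A^{1/2}-B^{1/2}\|_F,\qquad V_\sigma=\mathbb E\operatorname{tr}J^\star,\qquad U_\sigma=\mathbb E\operatorname{tr}\big[(J^\star)^2(I+aJ^\star)^{-1}\big].$$

By (5), $\mathbb E|\zeta|^2+\mathbb Eh^2\le\mathcal E_\sigma(D)$.

### C.1 The Gaussian divergence

Let $\delta w(z)=z\cdot w(z)-\nabla\cdot w(z)$. The next lemma is a form of Meyer's inequality that involves only the symmetric Jacobian. We use the rotation argument of Pisier (1988) to track the constant.

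**Lemma C.1.** *Let $w$ be a bounded $C^1$ field with $J_w$ bounded. For $q\ge2$ and $q'=q/(q-1)$, with norms taken under $\gamma_d$,*

$$\|\delta w\|_1\le\|w\|_2+3q^2\|J_w\|_{q'}.$$

*Proof.* **Step 1.** Let $F=\sum_nF_n$ be the Hermite expansion of a polynomial with values in a Euclidean space. Define

$$\mathcal RF=\sum_nc_n\nabla F_n,\qquad c_n=\int_0^{\pi/2}\cos^nt\,\mathrm dt.$$

We claim that $\|\mathcal RF\|_q\le2q\|F\|_q$.

Let $z,z'$ be independent standard Gaussians and $f(t)=F(z\cos t+z'\sin t)$. Mehler's formula and integration by parts in $z'$ give $\sum_n\cos^nt\,\nabla F_n(z)=\cot t\;\mathbb E_{z'}[f(t)\otimes z']$. Using the symmetry $z'\mapsto-z'$ and integrating in $t$,

$$\mathcal RF(z)=\mathbb E_{z'}[G\otimes z'],\qquad G=\frac12\,\mathrm{p.v.}\!\int_{-\pi/2}^{\pi/2}f(t)\cot t\,\mathrm dt.$$

Bessel's inequality in $z'$ and Jensen's inequality give $\|\mathcal RF\|_q\le\|G\|_q$.

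On $[-\pi,\pi]$, periodic convolution with $\frac12\cot(t/2)$ has $L^q$ norm $\pi\cot(\pi/(2q))\le2q$ (Pichorides, 1972). This kernel differs from $\mathbf 1_{|t|<\pi/2}\cot t$ by at most $1/2$. Convolution with the latter therefore has norm at most $2q+\pi\le4q$. The same bound holds for Euclidean-valued functions, by averaging over Gaussian projections. Since the law of $(z,z')$ is invariant under rotations, averaging over the angle gives $\|G\|_q\le2q\|F\|_q$. This proves the claim.

**Step 2.** For a scalar polynomial $\phi=\sum_n\phi_n$, set $\psi=\sum_{n\ge1}\phi_n/n$. Wallis' identity $nc_nc_{n-1}=\pi/2$ gives $\mathcal R^2\phi=\frac\pi2\nabla^2\psi$. Also $\|\nabla\psi\|_2^2=\sum_{n\ge1}\|\phi_n\|_2^2/n$. Thus

$$\|\nabla^2\psi\|_q\le3q^2\|\phi\|_q,\qquad\|\nabla\psi\|_2\le\|\phi\|_q.$$

**Step 3.** Let $\mathsf N=-\Delta+z\cdot\nabla$. Then $\mathsf N\psi=\phi-\phi_0$, so $\nabla\phi=\nabla\psi+\mathsf N\nabla\psi$. We have $\mathbb E\,\delta v=0$ for every $C^1$ field $v$ such that $v$ and $\nabla\cdot v$ have polynomial growth. Applying this to $\phi w$ and to $(\nabla^2\psi)w$ gives

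$$\mathbb E[\phi\,\delta w]=\mathbb E[w\cdot\nabla\phi]=\mathbb E[w\cdot\nabla\psi]+\mathbb E\operatorname{tr}(J_w\nabla^2\psi).$$

Apply Hölder's inequality and let the polynomials $\phi$ tend to $\operatorname{sign}(\delta w)$ in $L^q(\gamma_d)$. □

### C.2 The excess risk controls the Stein residual

**Lemma C.2.** *For $D\in\mathcal A$ and $\sigma\ge\sigma_N$,*

$$\mathbb E|r|\le C(\log K)^2\Big(\sqrt{\kappa_\sigma\mathcal E_\sigma(D)}+\mathcal E_\sigma(D)\Big).$$

*Proof.* Let $w_x(z)=(D-m_\sigma)(x+\sigma z)/\sigma$. By (1), $r(Y)=-\mathbb E[\delta w_X(\varepsilon)\mid Y]$. This is the conditioning behind (3), applied to $D-m_\sigma$ in place of $D-X$. Lemma C.1 and Jensen's inequality give

$$\mathbb E|r|\le\|\zeta\|_2+3q^2\|J-J^\star\|_{q'}.\tag{14}$$

Take $q=2\log(2K)$, so that $(2K)^{1/q}=\sqrt e$. Let $\alpha=\|A\|_{\rm op}$, which satisfies $\alpha\le2K$ and $\mathbb E\alpha=\kappa_\sigma$. With $H=B^{1/2}-A^{1/2}$, we have $B-A=A^{1/2}H+HA^{1/2}+H^2$. Since also $\|B-A\|_F\le2K$,

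$$\|J-J^\star\|_F\le2\sqrt\alpha\,h+\min\{h^2,2K\}.$$

Define $s$ by $1/s=1/2-1/q$. Hölder's inequality gives

$$\|\sqrt\alpha\,h\|_{q'}\le\|h\|_2\,\|\sqrt\alpha\|_2^{2/s}\,\|\sqrt\alpha\|_\infty^{2/q}\le\sqrt{e\,\kappa_\sigma\mathcal E_\sigma(D)}.$$

Since $1/2\le1/q'\le1$, we also have

$$\|\min\{h^2,2K\}\|_{q'}\le(2K)^{1/q}(\mathbb Eh^2)^{1/q'}\le\sqrt e\,\Big(\sqrt{\mathcal E_\sigma(D)}+\mathcal E_\sigma(D)\Big).$$

Insert these bounds in (14) and use $\kappa_\sigma\ge1$. □

### C.3 One step of the sampler

**Lemma C.3.** *Let $D\in\mathcal A$, $\sigma\ge\sigma_N$, $T(y)=(y+aD(y))/(1+a)$ and $\sigma'=\sigma/(1+a)$. Then*

$$\mathrm{TV}(T_\#p_\sigma,p_{\sigma'})\le a\,\mathbb E|r|+8a\,\mathcal E_\sigma(D)+8a^2U_\sigma+\tfrac12a^2V_\sigma.$$

*Proof.* **Step 1.** Since $I+aJ\succeq I/2$, the map $T$ is strongly monotone and hence a $C^1$ diffeomorphism. For skew-symmetric $\Omega$ we have $\det(I+\Omega)\ge1$. Factoring out $(I+aJ)^{1/2}$ on both sides gives $\det(I+a\nabla D)\ge\det(I+aJ)$.

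Put $\Lambda(y)=p_{\sigma'}(T(y))\det\nabla T(y)/p_\sigma(y)$. By a change of variables,

$$\mathrm{TV}(T_\#p_\sigma,p_{\sigma'})=\mathbb E(1-\Lambda(Y))_+\le\mathbb E(-\log\Lambda(Y))_+.\tag{15}$$

Since $(T(Y)-X)/\sigma'=\varepsilon+au$, we obtain a conditional form of the density of Ramer (1974):

$$\Lambda(Y)=\det(I+a\nabla D)\;\mathbb E\big[e^{-a\varepsilon\cdot u-a^2|u|^2/2}\mid Y\big].$$

By (1), $\mathbb E[\varepsilon\cdot u\mid Y]=\operatorname{tr}J-r$ and $\mathbb E[|u|^2\mid Y]=|\zeta|^2+\operatorname{tr}J^\star$. With $\omega(t)=t-\log(1+t)\ge0$, Jensen's inequality yields

$$-\log\Lambda\le-ar+\operatorname{tr}\omega(aJ)+\tfrac12a^2\big(|\zeta|^2+\operatorname{tr}J^\star\big).\tag{16}$$

**Step 2.** For $t\ge-1/2$ and $z=\sqrt{1+t}$,

$$\omega(t)=(z-1)^2+2(z-1-\log z)\le(1+2/z)(z-1)^2\le4(z-1)^2.$$

Let $\mu>-1$ and $\mu_\star\ge0$. The map $x\mapsto\sqrt{1-a+ax^2}$ is $\sqrt a$-Lipschitz, so

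$$|\sqrt{1+a\mu}-\sqrt{1+a\mu_\star}|\le\sqrt a\,|\sqrt{1+\mu}-\sqrt{1+\mu_\star}|.$$

Also $(\sqrt{1+a\mu_\star}-1)^2\le a^2\mu_\star^2/(1+a\mu_\star)$. Therefore

$$\omega(a\mu)\le8a\big(\sqrt{1+\mu}-\sqrt{1+\mu_\star}\big)^2+\frac{8a^2\mu_\star^2}{1+a\mu_\star}.$$

Sum over the eigenvalues $\mu$ of $J$ and $\mu_\star$ of $J^\star$, with the weights $c_{jl}$ of (12). This gives $\mathbb E\operatorname{tr}\omega(aJ)\le8a\,\mathbb Eh^2+8a^2U_\sigma$. Combining with (15), (16) and (5) proves the lemma. □

### C.4 Summation over noise levels

Write $V_i=V_{\sigma_i}$, $U_i=U_{\sigma_i}$, $s_i=\sigma_i^{-2}$ and $b=(1+a)^2-1$, so that $s_{i+1}=(1+b)s_i$.

**Lemma C.4.** *We have $a\sum_{i<N}V_i\le2\mathcal I$ and $a\sum_{i<N}U_i\le2\mathcal I$.*

*Proof.* Let $\operatorname{mmse}(s)$ be the least mean squared error for estimating $X$ from $X+s^{-1/2}\varepsilon$. It is nonincreasing, and $V_i=s_i\operatorname{mmse}(s_i)$. The identity of Guo et al. (2005) states that $2\mathcal I=\int_0^{s_N}\operatorname{mmse}(s)\,\mathrm ds$. A lower Riemann sum gives

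$$V_0+\frac b{1+b}\sum_{i=1}^NV_i\le2\mathcal I.\tag{17}$$

Since $a\le b/(1+b)$ for $a\le1/2$, the first claim follows.

For the second, add to $Y=X+\sigma_i\varepsilon$ a further observation $Y'=X+\sigma_ia^{-1/2}\varepsilon'$ with independent noise. The pair is equivalent to one observation at precision $(1+a)s_i\le s_{i+1}$. Given $Y$, the best estimator that is affine in $Y'$ has error $\sigma_i^2\operatorname{tr}[J^\star(I+aJ^\star)^{-1}]$. Hence

$$\frac{V_{i+1}}{1+b}=s_i\operatorname{mmse}(s_{i+1})\le V_i-aU_i.$$

Sum over $i<N$ and use (17). □

### C.5 Proof of Theorem 5.1

By convexity of total variation and the bound for a Gaussian shift, $\mathrm{TV}(\mathcal N(0,\sigma_0^2I),p_{\sigma_0})\le R/(2\sigma_0)$. Total variation does not increase under a common map, so the errors in Lemma C.3 add. Lemmas C.2 and C.4 and the Cauchy–Schwarz inequality then give

$$\mathrm{TV}(\hat p,p_{\sigma_N})\le\frac R{2\sigma_0}+17a\mathcal I+C(\log K)^2\big(\sqrt{\Gamma\mathcal E}+\mathcal E\big).$$

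Recall that $\Gamma\ge1$. If $\mathcal E\le1$, then $\mathcal E\le\sqrt{\Gamma\mathcal E}$. Otherwise the theorem holds because total variation is at most one. □

### C.6 Proof of Proposition 5.2

**Part (a).** Let $\mu=\|J^\star\|_{\rm op}$ and $t=\mu^2/(1+a\mu)$. Then $\mu=\mu/(1+a\mu)+at\le\sqrt t+at$. Hence $\kappa_{\sigma_i}\le1+\sqrt{U_i}+aU_i$. Apply Cauchy–Schwarz and Lemma C.4.

**Part (b).** Let $Z$ be the mixture label. Define $V_i^Z$ and $\operatorname{mmse}^Z$ as above, with $Z$ also observed.

Given $(Y,Z)$, the law of $X$ is $\sigma^{-2}$-strongly log-concave on its affine hull. Its covariance is therefore at most $\sigma^2I$ (Brascamp and Lieb, 1976). Decompose $\operatorname{Cov}(X\mid Y)$ by conditioning on $Z$, and bound the operator norm of the between-component part by its trace. This gives

$$\kappa_{\sigma_i}\le2+V_i-V_i^Z.$$

The conditional mutual information of $X$ and $X+\sigma_N\varepsilon$ given $Z$ is at least $\mathcal I-\log n_0$. Also $\int_0^{s_0}\operatorname{mmse}^Z\le s_0R^2\le1$. An upper Riemann sum yields

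$$b\sum_{i<N}V_i^Z\ge\int_{s_0}^{s_N}\operatorname{mmse}^Z(s)\,\mathrm ds\ge2\mathcal I-2\log n_0-1.$$

By (17), $b\sum_{i<N}V_i\le2(1+b)\mathcal I$. Subtracting and using $a\le b/2$, we obtain $a\sum_{i<N}(V_i-V_i^Z)\le2a\mathcal I+\log n_0+1/2$. □

## D Proof of Corollary 5.3

**Step 1: Lipschitz bound.** The reproducing property gives $|D(y)|^2+\|\nabla D(y)\|_F^2\le M^2\|D\|_{\mathcal H^d}^2$. On $\mathcal C$, the gradient of (4) in $u$ has norm $2|Wu|\le8\sqrt K\log K$. Its gradient in $J$ is

$$JB^{-1}-\int_0^\infty(B+sI)^{-1}uu^\top(B+sI)^{-1}\,\mathrm ds.$$

This has Frobenius norm at most $4K$, because $B\succeq I/2$. The loss is thus $\rho$-Lipschitz on $\mathcal C$.

**Step 2: stability.** We follow Bousquet and Elisseeff (2002). By Theorem 4.2(a), the objective in (7) is $2\lambda$-strongly convex. Let $\hat D_i'$ be the minimiser after one sample is replaced. Adding the two strong convexity inequalities gives

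$$2\lambda\|\hat D_i-\hat D_i'\|_{\mathcal H^d}^2\le\frac{2\rho}n\|\hat D_i-\hat D_i'\|_{\mathcal H^d}.$$

The loss at any point therefore changes by at most $\rho^2/(\lambda n)$. By exchangeability, this also bounds the expected gap between the population and empirical risks of $\hat D_i$. Comparing the empirical objective with its value at any fixed $D\in\mathcal C$,

$$\mathbb E\,\mathcal E_{\sigma_i}(\hat D_i)\le\mathcal E_{\sigma_i}(D)+\lambda\|D\|_{\mathcal H^d}^2+\frac{\rho^2}{\lambda n}.$$

Theorem 5.1 and Jensen's inequality give the stated bound.

**Step 3: approximation.** Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ near zero. Put $D^{(t)}=\chi(\cdot/t)\,m_\sigma$. Then $|D^{(t)}|\le R$ and $J_{D^{(t)}}=\chi(\cdot/t)J_\sigma^\star+O(1/t)$ uniformly. Since $J_\sigma^\star\succeq0$ and $\|J_\sigma^\star\|_F\le K/9$, the field $D^{(t)}$ satisfies the pointwise constraints of $\mathcal C$ with a uniform margin for large $t$.

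The Gaussian RKHS is dense in $C_0^1(\mathbb R^d)$ for uniform convergence of functions and first derivatives (Simon-Gabriel and Schölkopf, 2018, Theorem 17). Hence $D^{(t)}$ can be approximated in this norm by elements of $\mathcal C$. By (6) and dominated convergence as $t\to\infty$, we get $\inf_{\mathcal C}\mathcal E_\sigma=0$. Therefore $\operatorname{App}(\lambda)\to0$ as $\lambda\to0$. □
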